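# Compressing Support Vector Machines with Sparse Solutions into Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that sparsity of the optimal solution is by itself enough to train a support vector machine in nearly linear memory. Suppose that $n$ feature vectors of length $m$ are streamed in a fixed, arbitrary order and that the optimal solution has $k$ non-zero entries. We compute this solution to accuracy $\varepsilon$ in $\tilde O(k)$ passes with $\tilde O(mk^2)$ bits of memory, or $\tilde O(mk)$ bits if random bits can be reread for free. The hidden factors are polylogarithmic in $n$, $m$, $1/\varepsilon$ and the range of the input numbers. No assumption is made on the margin, or on the rank, sparsity or conditioning of the data. The running time is exponential in $k$.

The result holds for every streamed sum of Lipschitz convex functions: in $\tilde O(b)$ passes one can compete with the best of any $2^b$ given candidate solutions. In this form the number of passes is optimal up to polylogarithmic factors, even for algorithms with almost quadratic memory.

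## 1 Introduction

**Set up.** Let $\Phi_1,\dots,\Phi_n\in\mathbb R^m$ be feature vectors with labels $y_i\in\{-1,1\}$. A support vector machine minimizes
$$F(w)=\frac1n\sum_{i=1}^n\max\{0,1-y_i\langle\Phi_i,w\rangle\}+c_2\|w\|_2^2+c_1\|w\|_1 , \tag{1}$$
where the last term is optional and serves to select features. The data reside in secondary memory. In one *pass* an algorithm reads the examples one after the other, in an order that it does not control. Its *memory* is the number of bits of main memory that it uses, including work space.

Giesen, Laue and Müller [12] proposed that a single assumption should make memory nearly linear in $n+m$ sufficient, without the many passes of an iterative solver. The assumption is that the minimizer of (1) is *$k$-sparse*, i.e., has at most $k$ non-zero entries. It says nothing about the data, and nothing about the shape of $F$ away from its minimizer.

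**Contributions.** We prove that this assumption is sufficient. Our algorithm finds a vector whose objective value is within $\varepsilon$ of that of the best $k$-sparse vector. It makes $\tilde O(k)$ passes and uses $\tilde O(mk^2)$ bits, or $\tilde O(mk)$ bits if its random bits are not charged. The number of examples, the accuracy and the magnitude of the data enter only through logarithms. If the minimizer of (1) is $k$-sparse and $c_2>0$, then the minimizer itself is reconstructed. The same holds for the Lasso and for logistic regression.

These statements (Theorem 9) follow from a general result (Theorem 8). There the stream consists of arbitrary convex functions, and the sparse vectors are replaced by any list of $2^b$ candidates.

We also show that repeated passes cannot be avoided (Theorem 11). For support vector machines with polynomially bounded integer data, competing with $2^b$ candidates can require $\Omega(b/\log m)$ passes unless almost the whole data matrix is stored. For $k$-sparse vectors the same instances give $\Omega(\sqrt{k/\log m})$ passes.

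The algorithm eliminates candidates. The obstacle is that a cutting plane costs $m$ numbers and may eliminate only a $1/m$ fraction of them. We overcome it in two steps.

1. An affine function that exceeds a threshold on a fraction $\alpha$ of the candidates, and has a fair share of its $L_1$-mass there, can be replaced by a test of about $\alpha m$ bits. So we can collect many such tests in one pass.
2. Each elimination can make further tests available, and such cascades can be very long. We stop after logarithmically many passes and average the surviving sets with geometrically increasing weights. At this average the unfinished cascades are provably harmless.

**Related work.** The scheme in [12] makes one pass, applies a Gaussian matrix $\Lambda\in\mathbb R^{\ell\times m}$ and returns a vector $\Lambda^T\bar w$. Its guarantee does not hold as stated. For $\Phi_i=y_ie_1$, $c_2=1/10$ and $c_1=0$ the minimizer is $e_1$, with value $1/10$. But with probability $0.99$ all vectors in the row space of $\Lambda$ satisfy $w_1^2\le O(\ell/m)\|w\|_2^2$, and hence have value at least $1-O(\ell/m)$. We take the question from [12] and use none of its results.

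Zhang et al. [25] and Yang et al. [24] recover solutions from random projections through the dual problem. Tai et al. [21] sketch the large weights of a classifier, Andoni et al. [1] study one-pass support vector machines, and Mai et al. [17] give sketches for sparse regression with hinge-like losses. For general data the sizes of these summaries grow polynomially with the inverse accuracy. Dagan, Kur and Shamir [10] show that one-pass linear separation needs quadratic memory.

Methods with logarithmic dependence on the accuracy include cutting planes [23], interior point methods [15], and Clarkson's algorithm [9] with its streaming version [4]. In general they use memory at least quadratic in the dimension and polynomially many iterations. Blanchard et al. [6] reduce the memory at a steep cost in iterations. Marsden et al. [19] show that some such cost is unavoidable with a gradient oracle. For margin maximization, Karmarkar et al. [14] need $\tilde O(\varepsilon^{-2/3})$ matrix-vector products.

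Fast methods that exploit sparse solutions, e.g., [5, 20], assume restricted conditioning or similar properties of the data. With a gradient oracle some such assumption is necessary. For $\max_{j\ne j^*}w_j$ on the simplex, a query reveals only whether its largest coordinate is $j^*$. So finding the 1-sparse minimizer takes $\Omega(m)$ queries. Maiti et al. [18] solve matrix games with few queries and without conditioning assumptions, but they need both players to have sparse solutions. We know of no earlier algorithm for (1) with nearly linear memory and polylogarithmically many passes at accuracy $1/\mathrm{poly}(m)$, even for $k=2$.

Several of our tools are borrowed. Eliminating points of a finite set through short descriptions of halfspaces occurs in Braverman et al. [8] and, with isotropic scaling, in Hopkins et al. [13]. Our outlier removal follows Dunagan and Vempala [11]. The encoding in Lemma 3 is a constructive relative of the entropy estimates for subspaces of $L_1$ by Bourgain, Lindenstrauss and Milman [7]. We also use subsampling in the style of precision sampling [2], and the sample compression argument of Littlestone and Warmuth [16]. The lower bound is a reduction from the hidden-pointer chasing problem of Assadi, Chen and Khanna [3].

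## 2 Compression

We work with a general objective on the Euclidean unit ball of $\mathbb R^m$,
$$F(w)=\Omega(w)+\sum_{i=1}^n f_i(w),$$
and write $\tilde u=(u,1)\in\mathbb R^{m+1}$ and $x^+=\max\{x,0\}$. The input is as follows.

- Each $f_i$ is the maximum of at most $P$ affine functions $u\mapsto\langle a,\tilde u\rangle$ with $\|a\|_2\le1$, called its *pieces*. They can be enumerated while the $i$-th item of the stream is being read.
- The regularizer $\Omega$ is convex, known in advance, and satisfies $|\Omega|\le1$.
- The *candidates* are a known list $U$ of $2^b$ points of the unit ball, indexed by $b$-bit names.

Let $\varepsilon\in(0,1)$ and $L=\lceil\log_2(nmb/\varepsilon)\rceil$. By decreasing $\varepsilon$ we may assume that $L$ exceeds a sufficiently large constant. The notation $\tilde O$ hides powers of $L$. A probability is *negligible* if it is $2^{-\Omega(L^2)}$. A union of $2^{O(L)}$ events of negligible probability has negligible probability.

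The coefficients of the pieces and the coordinates of the candidates are multiples of $2^{-O(L)}$, and $b=O(mL)$. We assume that $O(mL)$ bits and time $2^{O(L)}$ suffice to produce the next piece, to decode a name, and to evaluate $\Omega$ at a point whose coordinates have a common denominator $2^{O(L)}$.

After rescaling, any Lipschitz convex function can be brought into the form of $f_i$, up to an error $\varepsilon/n$, by taking rounded tangents at the points of a fine grid. The number $P$ affects only the running time.

We fix the parameters
$$N=mL^{22},\quad T=2L,\quad \rho=2^{-2L},\quad \gamma=L^{-4},\quad \eta=L^{-5},\quad \theta=L^{-16},\quad p=L^{-13}.$$
The *levels* are the at most $3L$ numbers $\rho,2\rho,4\rho,\dots,2$. A *sample* is a list of $N$ candidates. Repeated entries count as different sample points.

For a set $W$ of sample points let
$$M_W=\rho^2I+\sum_{v\in W}\tilde v\tilde v^T .$$
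The eigenvalues of $M_W$ lie in $[\rho^2,3N]$. This matrix is never stored. For $\|x\|_2\le 2^{O(L)}$ we compute $\tilde u^TM_W^{-1}x$ up to an additive error $\rho$ by $2^{O(L)}$ steps of Richardson iteration in fixed-point arithmetic. Each step runs through the points of $W$, and the work space is $O(mL)$ bits. All tests below use these computed values.

For a point $w$, let $g_{i,w}$ be the first piece of $f_i$ that attains the maximum at $w$. Define
$$G_w=\Omega+\sum_i g_{i,w}\qquad\text{and}\qquad d_w(u)=F(w)-G_w(u).$$
The function $G_w$ is convex, $G_w\le F$, and $G_w(w)=F(w)$. We call $d_w(u)$ the *deficit* of $u$. It bounds from above how much better $u$ can be than $w$. One pass computes $F(w)$ and $G_w$, and we say that this pass *visits* $w$.

The basic operation is a *sweep*. Its input is a visited point $w$, a scale $\Delta>\varepsilon$ with $\Delta\le 2^{O(L)}$, and a set $W_0$ of sample points with $0\le d_w\le\Delta$. Put $H=L^2\Delta$ and
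$$\mathcal Z_i=\{g-g_{i,w}: g\text{ is a piece of }f_i\}.$$
The functions in $\mathcal Z_i$ are affine, are bounded by $3$ in absolute value on the unit ball, and have maximum $r_i=f_i-g_{i,w}\ge0$.

The sweep maintains a set $W$, initially $W_0$, and a *load* for every point, initially $0$. It makes $T$ passes. When item $i$ is read in pass $t$, it erases all *marks* and repeats the following two steps.

1. While some $u\in W$ has $\tilde u^TM_W^{-1}\tilde u>\theta$, delete $u$ from $W$ as an *outlier*.
2. Look for $z\in\mathcal Z_i$ and a level $h$ such that the set $S=\{u\in W: z(u)>h,\ u\text{ does not have mark }h\}$ is non-empty and
$$h\,|S|\ \ge\ \eta\sum_{u\in W}|z(u)|. \tag{2}$$
If there is no such pair, proceed to the next item. Otherwise we call $(W,z,h,S)$ a *step of type* $(t,i,h)$. Give every point of $S$ the mark $h$ and add $h$ to its load. Delete from $W$ the points whose load is now at least $H$, and call them *overloaded*.

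All choices are made deterministically. Every step creates a mark, so a sweep has at most $3LNnT=2^{O(L)}$ steps. Apart from the sample it uses $\tilde O(m)$ bits.

Let $W_t$ be the set $W$ at the end of pass $t$. Let $e_{t,i}(u)$ be the sum of the marks that $u$ receives from item $i$ in pass $t$. Then
$$\sum_i e_{t,i}(u)<H\qquad\text{for all }u\in W_t. \tag{3}$$

**Lemma 1.** *A sweep deletes at most $\gamma N$ outliers.*

*Proof.* Deleting $u$ multiplies $\det M_W$ by $1-\tilde u^TM_W^{-1}\tilde u$. This factor is at most $1$, and for an outlier it is at most $e^{-\theta/2}$. The determinant stays between $\rho^{2(m+1)}$ and $(3N)^{m+1}$. Hence there are $O(mL/\theta)=O(mL^{17})$ outliers, whereas $\gamma N=mL^{18}$. □

**Lemma 2.** *For all $t$, $i$ and $z\in\mathcal Z_i$,*
$$\sum_{u\in W_t}\big(z(u)-2e_{t,i}(u)\big)^+\ \le\ \rho N+6L\eta\sum_{u\in W_{t-1}}|z(u)|.$$

*Proof.* Consider the moment at which pass $t$ leaves item $i$. Then $W_t\subseteq W\subseteq W_{t-1}$. For each level $h$, let $S_h$ be the set that step 2 associates with $z$ and $h$ at this moment. It satisfies $h|S_h|\le\eta\sum_{u\in W}|z(u)|$.

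Points with $z(u)\le\rho$ contribute at most $\rho N$ to the left-hand side. Any other point of $W$ has $h<z(u)\le2h$ for some level $h$. If it has the mark $h$, it contributes nothing. Otherwise it lies in $S_h$ and contributes at most $2h$. The claim follows by summing $2h|S_h|$ over the levels. □

Overloaded points are evidence that can be used to discard candidates. To apply it outside the sample we need a short description. An *encoder* runs alongside the sweep and never influences it. It first puts every point of $W_0$ independently with probability $p$ into a *core* $C$.

For a step $(W,z,h,S)$ and each $v\in C\cap W$, the encoder rounds $z(v)/h$ to one of the two neighboring integers $q_v$, independently and without bias. With $M=M_{C\cap W}$, the *cut* of the step is
$$K=\Big\{u\in U:\ \tilde u^TM^{-1}\tilde u\le L^{-2}\ \text{ and }\ \tilde u^TM^{-1}\sum_{v\in C\cap W}q_v\tilde v\ge\tfrac34\Big\}.$$

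**Lemma 3.** *Fix a step and a candidate $u$. Except with negligible probability, $u\in S$ implies $u\in K$, and $u\in K$ implies $z(u)>h/2$.*

*Proof.* We use the matrix Chernoff bound [22]: if independent positive semidefinite $d\times d$ matrices have norm at most $R$ and expected sum $\mu I$, then the sum has an eigenvalue below $\mu/2$ with probability at most $de^{-\mu/(8R)}$.

The set $W$ does not depend on $C$, and it contains no outliers. So the matrices
$$\mathbf 1[v\in C]\;M_W^{-1/2}\tilde v\tilde v^TM_W^{-1/2},\qquad v\in W,$$
are independent and have norm at most $2\theta$. Add the fixed matrix $p\rho^2M_W^{-1}$, split into equal summands of norm at most $2\theta$. The expected total is $pI$. Since $p/\theta=L^3$, we get $M\succeq\frac p2M_W$ except with negligible probability. Then every $u\in W$ has $\tilde u^TM^{-1}\tilde u\le4L^{-3}$ and passes the first test in the definition of $K$.

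Now condition on $C$ and let $u$ be any candidate that passes the first test. Then $\tilde u^TM^{-1}\tilde u\le2L^{-2}$. Write $z(u)=\langle a,\tilde u\rangle$ with $\|a\|_2\le2$. From $Ma=\rho^2a+\sum_v z(v)\tilde v$ we obtain
$$\frac{z(u)}h-\tilde u^TM^{-1}\sum_vq_v\tilde v=\frac{\rho^2}{h}\,\tilde u^TM^{-1}a+\sum_v\Big(\frac{z(v)}h-q_v\Big)\,\tilde u^TM^{-1}\tilde v .$$
By Cauchy–Schwarz, the first term on the right has absolute value at most $\frac{\rho^2}h\cdot\frac{\sqrt2}L\cdot\frac2\rho\le\frac3L$. For the second term note that
$$\sum_v(\tilde u^TM^{-1}\tilde v)^2\le\tilde u^TM^{-1}\tilde u\le2L^{-2}.$$
By Hoeffding's inequality, this term exceeds $1/8$ in absolute value with probability at most $2e^{-L^2/64}$. Otherwise the value computed in the second test differs from $z(u)/h$ by less than $1/4$, which gives both implications. □

The encoder does not keep all cuts. It *keeps* each type $(t,i,h)$ independently with probability $\pi_h=\min\{1,h/\Delta\}$, and gives it the weight $h/\pi_h=\max\{h,\Delta\}$. The *score* of a candidate is the total weight of the kept types that have at least one cut containing it. The output of the encoder is the set
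$$X=\{u\in U:\ d_w(u)\le\Delta\ \text{ and }\ \mathrm{score}(u)\ge H/2\}. \tag{4}$$

A *filter* is a set of the form (4), or of the form $\{u\in U: d_w(u)\le\varepsilon\}$, that is described by a list of at most $4mL^9$ sample points and $O(mL^{17})$ further bits. Membership in a filter is decided from this description, without access to the data.

**Lemma 4.** *Let $u^*$ be a fixed candidate. With $\tilde O(m)$ additional bits, a sweep can be made to produce a filter with the following properties, except with negligible probability. It contains all overloaded points. If $F(u^*)\le F(w)$, then it does not contain $u^*$.*

*Proof.* We first analyze one encoder. By a union bound we may assume that the implications of Lemma 3 hold for all steps, for all sample points and for $u^*$.

*Overloaded points.* An overloaded point $u$ received at most one mark per type, and the levels of these types sum to at least $H$. Each of these types has a cut containing $u$. Those with $h\ge\Delta$ contribute $h$ to the score. Each of the others contributes $\Delta$ with probability $h/\Delta$.

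If the first group contributes less than $H/2$, then the contribution of the second has mean at least $H/2$. It falls below half of its mean with probability at most $e^{-L^2/16}$. So $u\in X$ except with negligible probability.

*The point $u^*$.* Let $F(u^*)\le F(w)$. If $d_w(u^*)>\Delta$, then $u^*\notin X$. Otherwise
$$\sum_ir_i(u^*)=F(u^*)-G_w(u^*)\le d_w(u^*)\le\Delta .$$
Only types $(t,i,h)$ with $h<2r_i(u^*)$ can contribute to the score of $u^*$. Their weights are at most $2\Delta$, and their levels sum to at most $4T\Delta$. So the expected number of them that are kept is at most $4T=8L$. A score of $H/2$ requires at least $L^2/4$ of them. This has negligible probability by the Chernoff bound.

*Size.* Given $v\in C\cap W$, we have $E|q_v|=|z(v)|/h$. For any sample point, the steps that mark it, except for the last one, have levels summing to less than $H$. So the probabilities $\pi_h$ of the steps that mark it sum to at most $L^2+1$. With (2) this gives
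$$E\sum_{\text{steps of kept type}}\ \sum_v|q_v|\ \le\ \frac p\eta\sum_{\text{steps}}\pi_h|S|\ \le\ \frac p\eta N(L^2+1)\ \le\ 2mL^{16}.$$
Also $E|C|\le mL^9$. By Markov's inequality, with probability at least $1/2$ the double sum is at most $8mL^{16}$ and $|C|\le4mL^9$.

Steps in which all $q_v$ vanish have empty cuts and are not stored. For every other step of kept type we store the type, the number $|C\cap W|$, and the non-zero $q_v$ with their positions. The core is listed in order of deletion, with the surviving points last, so $|C\cap W|$ determines $C\cap W$. Together with $\Delta$ and $d_w$ this takes $O(mL^{17})$ bits.

Finally, run $L^2$ independent encoders, abandon each one that exceeds these size bounds, and use the first one that remains. All are abandoned with probability at most $2^{-L^2}$. The other failure probabilities remain negligible after a union bound over the encoders. □

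## 3 Reconstruction

A sweep that overloads many points yields a useful filter. We now show that a sweep that overloads few points yields a better linearization. In the next two lemmas we assume that $|W_0|\ge N/2$ and that fewer than $\gamma N$ points were overloaded. By Lemma 1,
$$|W_T|\ge|W_0|-2\gamma N\ge N/3 .$$

Let $Q=\sum_{t=1}^T2^t|W_t|$, so that $2^TN/3\le Q\le2^{T+1}N$. Give each pair $(t,u)$ with $1\le t\le T$ and $u\in W_t$ the probability $2^t/Q$. In Lemmas 5 and 6, $E$ and $\Pr$ refer to this distribution. The marginal probability of a sample point is at most $6/N$, and it is at least $1/(2N)$ for points of $W_T$. The *center* of the sweep is
$$\bar w=E\,u=\frac1Q\sum_{t=1}^T2^t\sum_{u\in W_t}u .$$

Observe that the two sides of Lemma 2 refer to different passes. The weights $2^t$ absorb this shift at the cost of a factor $2$, and they make the boundary term at $W_0$ exponentially small.

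**Lemma 5.** *The affine function $Z=G_{\bar w}-G_w$ satisfies $EZ\ge0$ and $E(Z-2H)^+\le97\Delta/L^2$.*

*Proof.* We have $Z=\sum_iz_i$ with $z_i=g_{i,\bar w}-g_{i,w}\in\mathcal Z_i$. Since $z_i$ is affine,
$$Ez_i=z_i(\bar w)=f_i(\bar w)-g_{i,w}(\bar w)\ge0 .$$
This proves the first claim. With $x_i=E\big(z_i(u)-2e_{t,i}(u)\big)^+$ it also gives
$$E|z_i|\le2Ez_i^+\le2x_i+4Ee_{t,i}.$$

Apply Lemma 2 to $z_i$, multiply by $2^t/Q$, and sum over $t$. The result is
$$x_i\le6\rho+6L\eta\Big(2E|z_i|+\frac2Q\sum_{u\in W_0}|z_i(u)|\Big)\le7\rho+12L\eta\,E|z_i|,$$
where we used $\frac2Q\cdot3N\le18\cdot2^{-T}=18\rho$. Since $24L\eta\le1/2$, the last two displays imply
$$x_i\le14\rho+96L\eta\,Ee_{t,i}.$$
By (3) we have $(Z-2H)^+\le\sum_i(z_i-2e_{t,i})^+$ and $\sum_iEe_{t,i}\le H$. Hence
$$E(Z-2H)^+\le14n\rho+96L\eta H\le97\Delta/L^2,$$
because $n\rho\le2^{-L}\varepsilon\le2^{-L}\Delta$. □

**Lemma 6.** *If fewer than $\gamma N$ sample points have $d_{\bar w}\le\varepsilon$, then all but $O(N/L^2)$ points of $W_0$ have $d_{\bar w}\le\Delta/2$.*

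*Proof.* Let $Y=G_{\bar w}-EG_{\bar w}$. Jensen's inequality gives $EG_{\bar w}\ge G_{\bar w}(\bar w)=F(\bar w)$, and thus $d_{\bar w}\le-Y$. By the hypothesis, $\Pr[Y>0]\le6\gamma$.

The values of $G_w$ on $W_0$ lie in an interval of length $\Delta$, and $EZ\ge0$. So $Y\le\Delta+Z$ on $W_0$. Using $EY=0$ and Lemma 5,
$$E(-Y)^+=EY^+\le(\Delta+2H)\Pr[Y>0]+E(Z-2H)^+=O(\Delta/L^2).$$
Markov's inequality gives $\Pr[d_{\bar w}>\Delta/2]=O(L^{-2})$. Hence only $O(N/L^2)$ points of $W_T$ have $d_{\bar w}>\Delta/2$. At most $2\gamma N$ points of $W_0$ lie outside $W_T$. □

We can now describe the algorithm. It stores a list of filters, initially empty. The set $A$ of *active* candidates consists of those that lie in no stored filter. It is not stored, but it can be enumerated.

The algorithm works in *phases*. A phase begins by drawing $N$ independent $b$-bit numbers, reducing them modulo $|A|$, and taking the active candidates with these ranks as its sample. Each draw yields any given active candidate with probability at most $2/|A|$. The phase sets $w=0$, lets $\Delta$ be the smallest power of two that is at least $5n$, and repeats the following *round*.

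1. Visit $w$. If at least $\gamma N$ sample points have $d_w\le\varepsilon$, store the filter $\{u\in U:d_w(u)\le\varepsilon\}$ and end the phase.
2. Run a sweep with $w$, $\Delta$ and the set $W_0$ of sample points with $\varepsilon<d_w\le\Delta$. If at least $\gamma N$ points are overloaded, store the filter of Lemma 4 and end the phase.
3. Replace $w$ by the center of the sweep and $\Delta$ by $\Delta/2$.

The algorithm stops when $A$ is empty, when all encoders of a needed filter were abandoned, or after $8(b+1)/\gamma$ phases. It returns the visited point with the smallest objective value.

**Lemma 7.** *A phase has $O(L)$ rounds. Except with negligible probability, its filter contains at least a $\gamma/8$ fraction of $A$.*

*Proof.* In the first round all deficits are at most $2+2\sqrt2\,n\le\Delta$. So if this round reaches step 2, then $W_0$ misses fewer than $\gamma N$ sample points.

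Suppose that a round has $|W_0|\ge N/2$ and that the next round also reaches step 2. Then Lemma 6 applies, and $|W_0|$ drops by at most $O(N/L^2)$ between the two rounds. By induction, $|W_0|\ge N-O(N/L)\ge N/2$ in each of the first $2L$ rounds that reaches step 2. But $W_0$ is empty once $\Delta\le\varepsilon$, which happens after at most $L+4$ halvings. So the phase ends within $L+5$ rounds.

By Lemma 4, the filter contains at least $\gamma N$ sample points except with negligible probability. Now fix a list of at most $4mL^9$ positions in the sample and a string of $O(mL^{17})$ bits. There are $2^{O(mL^{17})}$ such choices. The filter that they describe is independent of the sample points at the other positions.

If this filter contains less than a $\gamma/8$ fraction of $A$, then each of those other points lies in it with probability less than $\gamma/4$. To contain $\gamma N$ sample points it must contain at least $\gamma N/2$ of them. This has probability at most $e^{-\gamma N/12}=e^{-mL^{18}/12}$. A union bound over all choices completes the proof. □

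**Theorem 8.** *With probability at least $1-\varepsilon$ the algorithm returns a point $w$ with*
$$F(w)\le\min_{u\in U}F(u)+\varepsilon .$$
*It makes $O(bL^6)$ passes, uses $\tilde O(mb^2)$ bits of memory, and runs in time $2^{O(L)}(2^b+P)$. If its random bits are supplied on a read-only tape that can be reread, then it can be implemented, at a higher running time, with the same passes and $\tilde O(mb)$ bits of memory.*

*Proof.* Let $u^*$ minimize $F$ over $U$, and call $w$ *good* if $F(w)\le F(u^*)+\varepsilon$. Consider a filter that is created at a point $w$ that is not good. We have $d_w(u^*)\ge F(w)-F(u^*)>\varepsilon$, so a filter from step 1 does not contain $u^*$. By Lemma 4, a filter from step 2 contains $u^*$ only with negligible probability. There are $2^{O(L)}$ sweeps. So, except with negligible probability, $u^*$ stays active as long as no good point has been visited.

On the other hand, $2^b(1-\gamma/8)^{8(b+1)/\gamma}<1$. By Lemma 7, the set $A$ therefore becomes empty except with negligible probability. Hence a good point is visited, and the returned point is good. The total failure probability is negligible, and thus at most $\varepsilon$.

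There are $O(bL^4)$ phases of $O(L)$ rounds, and each round makes at most $T+1$ passes. This gives $O(bL^6)$ passes.

The current sample takes $\tilde O(mb)$ bits. The sweep and its encoders take $\tilde O(m)$ bits. Every visited point has a common denominator $2^{O(L)}$ and takes $\tilde O(m)$ bits, and only the current and the best one are retained. Each of the $\tilde O(b)$ filters takes $\tilde O(mb)$ bits. A membership test takes time $2^{O(L)}$, drawing a sample takes time $2^{b+O(L)}$, and a sweep takes time $2^{O(L)}P$.

For the last claim, store with each filter only the positions of its core points in the sample of its phase, rather than their names. Also store the size of $A$ in that phase. A filter then takes $\tilde O(m)$ bits.

When a membership test for the filter of phase $j$ needs a core point, it rereads the corresponding random number and finds the candidate of that rank. To do so it enumerates $U$ and recursively tests the filters of the phases before $j$. Each level of the recursion handles one core point at a time and uses $\tilde O(m)$ bits. The depth is at most the number of phases, so the total is $\tilde O(mb)$ bits. □

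## 4 Feature Selection

Theorem 8 allows any convex regularizer. In particular, the $L_1$-term that makes solutions sparse can be included directly. Let $B\ge2$ and
$$F(w)=\frac1n\sum_{i=1}^n\phi\big(\langle\Phi_i,w\rangle,y_i\big)+c_2\|w\|_2^2+c_1\|w\|_1 ,$$
where $\|\Phi_i\|_2\le B$ and $c_1,c_2\in[0,B]$. We assume that $\phi(\cdot,y_i)$ is convex, that it is $B^{O(1)}$-Lipschitz on $[-B^2,B^2]$, and that its values and subgradients can be computed efficiently. This covers the hinge loss, the logistic loss, and the squared loss with $|y_i|\le B$. In this section $\tilde O$ hides powers of $\log(nmB/\varepsilon)$.

**Theorem 9.** *For every $k\le m$ there is an algorithm that makes $\tilde O(k)$ passes, uses $\tilde O(mk^2)$ bits of memory, runs in time $(nmB/\varepsilon)^{O(k)}$, and with probability at least $1-\varepsilon$ returns $w$ with*
$$F(w)\le\min\{F(u):\ u\text{ is }k\text{-sparse},\ \|u\|_2\le B\}+\varepsilon .$$
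*If $c_2\ge1/B$ and the minimizer $w^*$ of $F$ is $k$-sparse with $\|w^*\|_2\le B$, then within the same bounds one obtains a $k$-sparse $w$ with $\|w-w^*\|_2\le\varepsilon$. With rereadable random bits and no bound on the time, $\tilde O(mk)$ bits suffice for both statements.*

*Proof.* Scale the ball of radius $B$ to the unit ball. Subtract from each loss term its value at $0$, and divide $F$ by a suitable factor $(mB)^{O(1)}$. Replace each $\phi(\cdot,y_i)$ by the maximum of its tangents at $(nmB/\varepsilon)^{O(1)}$ equally spaced points. Round all coefficients, including $c_1$ and $c_2$, to $O(\log(nmB/\varepsilon))$ bits. This gives an instance of Section 2 with $P=(nmB/\varepsilon)^{O(1)}$. In the original units, and apart from the subtracted constant, the objective has changed by at most $\varepsilon/4$ on the ball.

A name consists of $k$ indices and $k$ values on a grid of width $(nmB/\varepsilon)^{-O(1)}$. Names that describe no point of the ball stand for $0$. Then $b=O(k\log(nmB/\varepsilon))$. Rounding a $k$-sparse vector towards zero gives a candidate whose objective value differs by at most $\varepsilon/4$. Theorem 8, with accuracy corresponding to $\varepsilon/4$, proves the first statement.

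For the second statement run the algorithm with accuracy $\varepsilon^2/(4B)$. Strong convexity gives $c_2\|w-w^*\|_2^2\le F(w)-F(w^*)$, so $\|w-w^*\|_2\le\varepsilon/2$. Keeping the $k$ largest entries of $w$ in absolute value gives a closest $k$-sparse vector to $w$. It is within $\varepsilon/2$ of $w$, and hence within $\varepsilon$ of $w^*$. □

For the support vector machine (1) the norm bound in the second statement is automatic, because $c_2\|w^*\|_2^2\le F(0)=1$.

Sparsity entered only through the number of candidates. Theorem 8 therefore also applies to bounded combinations of $k$ vectors from a known dictionary of polynomial size, again with $b=\tilde O(k)$. The dictionary need not be incoherent.

## 5 Lower Bound

In *hidden-pointer chasing* there are two pairs of players. For every $x\in[q]$, the players of pair $j\in\{0,1\}$ hold sets $A^j_x\subseteq[q]$ and $B^j_x\subseteq[q]$, respectively, which intersect in exactly one element. Let $x_0=1$, and let $x_t$ be the element of $A^j_{x_{t-1}}\cap B^j_{x_{t-1}}$ for $j=t\bmod2$. The goal is to find $x_s$.

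A protocol proceeds in stages, called phases in [3]. In a stage the players of one pair talk to each other, and the stage ends with a message to the other pair. Pair $0$ begins.

**Theorem 10. [Assadi, Chen and Khanna [3]]** *Every randomized protocol with at most $s$ stages that finds $x_s$ with probability at least $2/3$ communicates $\Omega(q^2/s^2)$ bits.* □

This bound is proved for a fixed input distribution, so it also holds with shared random bits.

If each pointer is represented by one coordinate, the obvious linear constraints double the error in every step. The resulting instances are hard only at exponentially small accuracy. We avoid this by spreading each pointer over a Reed–Solomon codeword, so that errors only add up.

**Theorem 11.** *For all $s\ge3$ and $q\ge2$ there are $m,n=\Theta(s^3q\log^2q)$, a set $U\subseteq\{0,1\}^m$ of $q^s$ vectors that are $k$-sparse with $k=O(s^2\log q)$, and a family of data sets with the following properties.*

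- *All features are integers of absolute value $m^{O(1)}$.*
- *For each data set some vector in $U$ has hinge loss zero.*
- *Every algorithm that makes at most $s/3$ passes and, with probability at least $2/3$, returns some $w\in\mathbb R^m$ with average hinge loss at most $1/4$ uses*
$$\Omega\!\left(\frac{nm}{s^9\log^4q}\right)$$
*bits of memory, even with rereadable random bits.*

*Proof.* Let $d=\lceil\log_2q\rceil$ and let $r$ be a prime between $8ds$ and $16ds$. Assign to the elements $x\in[q]$ distinct polynomials of degree at most $d$ over $\mathbb F_r$, and let $\Gamma_x\subseteq\mathbb F_r^2$ be their graphs. Each graph has $r$ points, and two graphs share at most $d$ points.

We use variables $v_t(g,y)$ for $t\in[s]$, $g\in\mathbb F_r^2$ and $y\in[q]$. Write $v_t(J)$ for the sum over a set $J$ of pairs $(g,y)$. Let $\sigma_t(y)=v_t(\mathbb F_r^2\times\{y\})$ for $t\ge1$, and $\sigma_0(y)=r\cdot\mathbf 1[y=1]$. Consider the constraints $v\ge0$ and $\sum_y\sigma_s(y)\le r$, together with
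$$v_t(\Gamma_x\times A^j_x)\ge\sigma_{t-1}(x),\qquad v_t\big(\Gamma_x\times([q]\setminus B^j_x)\big)\le d$$
for all $t\in[s]$ and $x\in[q]$, where $j=t\bmod2$. Each constraint depends on the input of at most one player.

Let $v^*_t$ be the indicator of $\Gamma_{x_{t-1}}\times\{x_t\}$. For $x=x_{t-1}$ the two displayed constraints read $r\ge r$ and $0\le d$. For $x\neq x_{t-1}$ the first has right-hand side $0$, and the second holds because $|\Gamma_x\cap\Gamma_{x_{t-1}}|\le d$. So $v^*$ is feasible.

Conversely, let $v\ge0$ violate each constraint by at most $1/4$. For $x=x_{t-1}$ the set $A^j_x\setminus\{x_t\}$ is disjoint from $B^j_x$. Therefore
$$\sigma_t(x_t)\ge v_t(\Gamma_x\times A^j_x)-v_t\big(\Gamma_x\times([q]\setminus B^j_x)\big)\ge\sigma_{t-1}(x_{t-1})-d-\tfrac12 .$$
It follows that $\sigma_s(x_s)\ge r-2ds\ge3r/4$. Since $\sum_y\sigma_s(y)\le r+1/4$, the pointer $x_s$ is the unique maximizer of $\sigma_s$.

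We turn the constraints into examples. Let $m=sr^2q+1$, let $n$ be twice the number of constraints, and write $w=(w_0,w')$. Every constraint has the form $\langle a,v\rangle\ge\beta$ with $a\in\{-1,0,1\}^{m-1}$ and an integer $|\beta|\le r$. It becomes an example with label $1$ and
$$\langle\Phi,w\rangle=w_0+4nm\,\big(\langle a,w'\rangle-\beta w_0\big).$$
The other $n/2$ examples have label $1$ and $\langle\Phi,w\rangle=w_0$. The vector $(1,v^*)$ has loss zero and $sr+1$ non-zero entries. Let $U$ consist of these vectors for all sequences $x_1,\dots,x_s$.

If $w$ has average loss at most $1/4$, then $w_0\ge1/2$, and each single loss is at most $n/4$. So $v=w'/w_0$ violates each constraint by at most $(n/2+1)/(4nm)\le1/(4m)$. After its negative entries are replaced by zero, all violations are at most $1/4$. Hence $w$ determines $x_s$.

The players simulate the algorithm by passing on its memory. The examples of pair $0$ and those that depend on no input come first in the stream. A pass takes two stages and four messages. An algorithm with at most $s/3$ passes and $S$ bits thus gives a protocol with at most $s$ stages and $O(sS)$ bits. By Theorem 10, $S=\Omega(q^2/s^3)$, which is the claimed bound. □

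Adding a regularizer with $c_1,c_2\le1/(16k)$ changes the value of a vector in $U$ by at most $1/8$. So Theorem 11 applies to competing with $U$ in (1) up to an additive error $1/8$.

For $s=3$ it shows that one pass requires $nm/\mathrm{polylog}(m)$ bits already at sparsity $O(\log m)$.

Now fix $\delta>0$ and let $q$ be a sufficiently large fixed power of $s$. Then $b=\Theta(s\log m)$. After rescaling, Theorem 8 solves these instances in $\tilde O(b)$ passes with $O(m^{1+\delta})$ bits. By Theorem 11, $\Omega(b/\log m)$ passes are necessary even with $m^{2-\delta}$ bits. So the number of passes in Theorem 8 is optimal up to polylogarithmic factors.

The vectors of $U$ are sums of $s+1$ elements of a dictionary of size $sq^2+1$. Hence the linear dependence on the sparsity is also optimal for dictionaries.

## 6 Conclusions

A support vector machine with a sparse optimal solution can be solved to high accuracy in few passes, with memory nearly linear in the number of features and polylogarithmic in the number of examples. No structure of the data is needed. The proof uses only convexity and the fact that there are few sparse vectors.

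Our bounds concern memory and access to the data. The algorithm enumerates the candidates, so its time bound is polynomial only for constant $k$ and polynomially bounded $B/\varepsilon$. The logarithmic factors are large and have not been optimized. For sparsity in the standard basis and inverse polynomial accuracy, the number of passes lies between $\tilde\Omega(\sqrt k)$ and $\tilde O(k)$. Theorem 11 shows that an improvement of the upper bound would have to use more about sparse vectors than their number.
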